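\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\title{Viscosity iterations for sequences of nonexpansive mappings without a rate of variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{myproof}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\Fix}{Fix}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\bbT{{\mathbb T}}
\def\norm#1{\Vert #1\Vert}
\def\psca#1{\langle #1\rangle}
\def\A#1{\ensuremath{\mathbf{A}_{#1}}}
\def\Hyp#1{\ensuremath{\mathbf{H}_{#1}}}
\def\Hlim{\Hyp{\mathrm{lim}}}
\def\Hfix{\Hyp{\mathrm{fix}}}
\def\Hslow#1{\Hyp{\mathrm{slow},#1}}
\def\BQ{\ensuremath{{\cal B}_Q}}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a contraction and $\{T_n\}$ a sequence of nonexpansive mappings in a Banach space with a uniformly G\^ateaux differentiable norm. Strong convergence of
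\[
x_{n+1}=\alpha_n f(x_n)+(1-\alpha_n)T_nx_n
\]
was obtained by Chancelier, and by Aoyama, Kimura, Takahashi and Toyoda, under a condition on the rate at which $T_n$ varies. We remove this condition. It can be replaced by pointwise convergence of $T_n$ or, for pointwise relatively compact families, by pointwise convergence of $T_{n+N}-T_n$ to zero. No rate is needed, and a set of indices of Banach density zero may be ignored. In both cases we find necessary and sufficient conditions on $\{\alpha_n\}$ for the theorem to hold in the usual classes of reflexive spaces.
\end{abstract}

\section{Introduction and preliminaries}

Throughout, $C$ is a nonempty closed convex set in a real Banach space $X$. A self-mapping of $C$ is {\em nonexpansive} when it is $1$-Lipschitz, and a {\em contraction} when it is $\rho$-Lipschitz for some $\rho<1$. The fixed point set of $T$ is written $\Fix(T)$. We say that $X$ is (UG) when its normalized duality mapping $J$ is single valued and uniformly norm-to-weak$^\star$ continuous on bounded sets. This holds when the norm is uniformly G\^ateaux differentiable. We shall often use
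\begin{equation}\label{subdiff}
\norm{x+y}^2\le\norm{x}^2+2\psca{y,J(x+y)}.
\end{equation}

For a nonexpansive $T$, $w\in C$ and $t\in(0,1)$, let $z_t$ solve $z_t=tw+(1-t)Tz_t$. We say that {\em $Q_T$ exists} if the strong limit $Q_Tw=\lim_{t\to0}z_t$ exists for all $w\in C$. In a (UG) space, $Q_T$ is then a nonexpansive retraction onto $F=\Fix(T)$, characterized by
\begin{equation}\label{vi}
\psca{w-Q_Tw,J(z-Q_Tw)}\le0\qquad(w\in C,\ z\in F).
\end{equation}
It therefore depends only on $F$. For a contraction $f$, the fixed point of $Q_T\circ f$ is denoted by ${\mathbf Q}_F(f)$.

We call {\em \BQ{} space} a reflexive (UG) space in which $Q_T$ exists for every $C$ and every nonexpansive $T:C\to C$ with a fixed point. The three classes of spaces treated in \cite{chancelier} are of this kind:
\begin{itemize}
\item uniformly smooth spaces \cite{reich};
\item reflexive strictly convex spaces with a uniformly G\^ateaux differentiable norm \cite{song-chen};
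\item reflexive spaces with a weakly continuous duality mapping $J_\phi$ \cite{xu-2006}.
\end{itemize}
To check (UG) for the last class, take bounded sequences with $x_n-x_n'\to0$ and pass to a subsequence with $x_n\rightharpoonup x$ and $\norm{x_n}\to r$. Then $Jx_n$ and $Jx_n'$ both tend weakly to $(r/\phi(r))J_\phi x$, or to $0$ if $r=0$. More generally, a reflexive (UG) space is a \BQ{} space as soon as its bounded closed convex sets have the fixed point property \cite{takahashi-ueda}. According to the recent preprint \cite{openai} this is always so, but we do not use that result.

Our subject is the scheme
\begin{equation}\label{main}
x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n,
\end{equation}
where $\alpha_n\in[0,1)$, $f$ is a contraction and the $T_n:C\to C$ are nonexpansive. For constant or periodic $T_n$ it goes back to \cite{halpern,wittmann,bauschke,shioji,moudafi,xu-2004}. The main theorem of Chancelier \cite[Theorem 3]{chancelier} gives $x_n\to p$, for a common fixed point $p$, provided that $\limsup_n\psca{f(p)-p,J(x_n-p)}\le0$. Its Corollaries 4 and 5 turn this into hypotheses on the data. They ask that $T_n$, or subsequences of $T_n$, have limits with the right fixed points, and that for some $N\ge1$:

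\medskip\noindent
$\mathbf H'_{1,N}$: for bounded $\{z_n\}$, the sequence $\norm{T_{n+N}z_n-T_nz_n}$ is summable or $o(\alpha_n)$ (a variant \Hyp{1,N} asks this of $(1-\alpha_n)T_n$);

\smallskip\noindent
\Hyp{3,N}: $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $|\alpha_{n+N}-\alpha_n|$ is summable or $o(\alpha_n)$.
\medskip

The closest other result is that of Aoyama, Kimura, Takahashi and Toyoda \cite{aktt}, in uniformly convex (UG) spaces. It assumes \Hyp{3,1} and
\[
\sum_n\sup_{z\in B}\norm{T_{n+1}z-T_nz}<\infty\quad\text{for all bounded }B\subset C.
\]
Rate conditions remain in later work on this and related schemes, see \cite{lopez,bot}. The results known to us which avoid them rely on an extra property of the mappings, such as being averaged or forming a strongly nonexpansive sequence; see \cite{suzuki-av,aoyama-toyoda}.

We show that no rate is needed for general nonexpansive mappings. For instance, under \Hyp{3,1} in a \BQ{} space, \eqref{main} converges whenever $T_n\to T$ pointwise and $\emptyset\ne\Fix(T)\subset\Fix(T_n)$ for all $n$. We also allow exceptional indices and approximate common fixed points, and we replace \Hyp{3,N} by conditions which are necessary and sufficient.

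Several tools are borrowed. The reduction to constant $f$ is due to Suzuki \cite{suzuki-mk}. Lemma \ref{st} is the Banach limit argument of Shioji and Takahashi \cite{shioji}. Lemma \ref{ac} adapts Rainwater's minimax argument \cite{rainwater}. Detecting short exponential sums by changing phase from block to block, as in Lemma \ref{nec}, is a device from work on M\"obius disjointness \cite{momo}. The main new step is formed by Lemmas \ref{base} and \ref{key}, which extend the Banach limit argument to means that are not shift invariant.

Section \ref{secmain} contains the theorems, their proofs and some examples. The lemmas used there are proved in Section \ref{seclem}.

\section{Main theorem}\label{secmain}

For a scalar sequence $e=\{e_k\}$ put
\[
E_n(e)=\sum_{k=0}^n\Pi_{k,n}\,e_k,\qquad \Pi_{k,n}=\prod_{j=k+1}^n(1-\alpha_j).
\]
Products of sequences are taken termwise. We call $e\ge0$ {\em negligible} if $E_n(e)\to0$. When $\sum\alpha_n=\infty$, summable sequences and $o(\alpha_n)$ sequences are negligible (Lemma \ref{shift}). A bounded sequence $b\ge0$ is {\em almost null} if
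\[
\lim_{L\to\infty}\ \sup_n\frac1L\sum_{j=0}^{L-1}b_{n+j}=0 .
\]
This is the case if $b_n\to0$. A set $A\subset\N$ is {\em thin} if its indicator $1_A$ is almost null. Let $\bbT$ be the unit circle. For a nonempty compact set $K\subset\bbT\setminus\{1\}$, define
\[
D_{N,L}(K)=\limsup_{n\to\infty}\sum_{k=0}^n\Pi_{k,n}\max_{\zeta\in K}\Big|\frac1L\sum_{j=0}^{L-1}\alpha_{k+jN}\,\zeta^j\Big| .
\]
The hypotheses on the steps are the following.

\medskip\noindent
\A{1}: $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

\smallskip\noindent
\A{2}: $\{\alpha_n1_A(n)\}$ is negligible for every thin set $A$.

\smallskip\noindent
\A{3}: $\lim_{L}D_{1,L}(\{\zeta\})=0$ for every $\zeta\in\bbT\setminus\{1\}$.

\smallskip\noindent
\A{4,N}: $\lim_{L}D_{N,L}(K)=0$ for every nonempty compact $K\subset\bbT\setminus\{1\}$.

\medskip\noindent
The hypotheses on the mappings are the following.

\medskip\noindent
\Hlim: there is a nonexpansive $T:C\to C$ with $F=\Fix(T)\neq\emptyset$ such that $\norm{T_nv-Tv}$ is almost null for each $v\in C$.

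\smallskip\noindent
\Hslow{N}: for each $v\in C$, $\{T_nv\}$ is relatively compact and $\norm{T_{n+N}v-T_nv}$ is almost null. Moreover, there are a set $F\ne\emptyset$ and a thin set $A$ such that every pointwise cluster point of $S_n=T_{n+N}\cdots T_{n+1}$, as $n\to\infty$ outside $A$, has fixed point set $F$.

\smallskip\noindent
\Hfix: for the single point $p={\mathbf Q}_F(f)$, the sequence $\norm{T_np-p}$ is negligible.
\medskip

\begin{rem}
\Hfix{} is automatic if $F\subset\Fix(T_n)$ for all $n$. It is also sharp. Assume \A{1} and take $C=\R$, $f=0$, $x_0=0$ and $T_nx=x+e_n$ with $0\le e_n\to0$. Then $x_{n+1}=E_n((1-\alpha)e)$ tends to $p=0$ exactly when $e$ is negligible.
\end{rem}

\begin{thm}\label{thm1}
For a sequence $\{\alpha_n\}$ in $[0,1)$ the following are equivalent.
\begin{itemize}
\item[(a)] \A{1}, \A{2} and \A{3} hold.
\item[(b)] In every \BQ{} space, for all $C$, $f$ and $\{T_n\}$ satisfying \Hlim{} and \Hfix{}, and for all $x_0\in C$, the sequence \eqref{main} converges strongly to ${\mathbf Q}_F(f)$.
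\item[(c)] Statement (b) holds when $C$ is the Euclidean plane, $f$ is constant and the $T_n$ are rotations about the origin.
\end{itemize}
\end{thm}

\begin{thm}\label{thm2}
Let $N\ge1$. The same equivalence holds with \A{4,N} in place of \A{3} and \Hslow{N} in place of \Hlim.
\end{thm}

We need some notation for the proofs. Let $\Omega=\beta\N\setminus\N$ be the compact space of free ultrafilters on $\N$. Bounded sequences, modulo null sequences, are identified with continuous functions on $\Omega$. The map $n\mapsto n+1$ induces a homeomorphism $\sigma$ of $\Omega$. All measures on $\Omega$ are Radon measures. The $\sigma$-invariant probabilities are the Banach limits, so by Lorentz's theorem \cite{lorentz} a bounded $b\ge0$ is almost null if and only if $\int b\,d\nu=0$ for all of them. Under \A{1}, each free ultrafilter $\cal U$ defines a probability $\mu$ on $\Omega$ by
\[
\int b\,d\mu=\lim_{\cal U}E_n(\alpha b).
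\]
We call $\mu$ a {\em limit measure}. With $p={\mathbf Q}_F(f)$ and $u=f(p)$, put
\begin{equation}\label{defy}
y_{-1}=x_0,\qquad y_n=\alpha_nu+(1-\alpha_n)T_ny_{n-1},\qquad c_n=\psca{u-p,J(y_n-p)}.
\end{equation}
Finally, $R_v$ is the function on $\Omega$ given by the sequence $\norm{y_n-v}$.

\medskip\noindent{\it Proof of Theorem \ref{thm1}.}
Clearly (b) implies (c), and (c) implies (a) by Lemma \ref{nec}. Assume (a). By Lemma \ref{red}, $\{y_n\}$ is bounded, $y_{n+1}-T_{n+1}y_n\to0$, and it suffices to prove $\int c\,d\mu\le0$ for every limit measure $\mu$.

By Lemma \ref{ac}, $\mu=a\nu$ for a $\sigma$-invariant probability $\nu$ and some $0\le a\in L^1(\nu)$. For $v\in C$,
\[
\norm{y_{n+1}-Tv}\le\norm{y_n-v}+\norm{y_{n+1}-T_{n+1}y_n}+\norm{T_{n+1}v-Tv}.
\]
The last two terms are almost null, so $R_{Tv}\circ\sigma\le R_v$ holds $\nu$-a.e. By Lemma \ref{dual} and \A{3}, $\frac1L\sum_{j<L}\zeta^ja\circ\sigma^j\to0$ in $L^1(\nu)$ for each $\zeta\in\bbT\setminus\{1\}$. Since $Q_Tu=p$, Lemma \ref{key} gives $\int ca\,d\nu\le0$.
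\hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{thm2}.}
Lemma \ref{nec} again shows that (c) implies (a). Assuming (a), we must prove $\int ca\,d\nu\le0$, where $\mu=a\nu$ is as above. Put $\tau=\sigma^N$. The idea is that $S_n$ becomes a single mapping on each ergodic component of $\nu$.

For $\omega\in\Omega$ the strong limits $T_\omega v=\lim_\omega T_nv$ exist. By nonexpansiveness,
\[
S_\omega v:=\lim_\omega S_nv=T_{\sigma^N\omega}\cdots T_{\sigma\omega}v .
\]
Since $y_{n+1}-T_{n+1}y_n\to0$, we have $y_{n+N}-S_ny_n\to0$. Hence
\begin{equation}\label{every}
R_{S_\omega v}(\tau\omega)\le R_v(\omega)\qquad(\omega\in\Omega,\ v\in C).
\end{equation}
If $1_A(\omega)=0$, then $\Fix(S_\omega)=F$, so $Q_{S_\omega}$ exists and maps $u$ to $p$.

Choose a separable closed convex $C_0\subset C$ which contains $x_0,u,p$ and is invariant under every $T_n$. From now on, restrict $T_n$, $T_\omega$ and $S_\omega$ to $C_0$. For $w\in C_0$ this does not change the points $z_t$, so when $1_A(\omega)=0$ the retraction $Q_{S_\omega}$ still exists and maps $u$ to $p$. By \Hslow{N} and separability, $T_{\tau\omega}=T_\omega$ for $\nu$-a.e.\ $\omega$. As $\nu$ is $\sigma$-invariant, also $S_{\tau\omega}=S_\omega$ for $\nu$-a.e.\ $\omega$.

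We may suppose that $a=\limsup_i a_i$ with continuous $a_i\ge0$. Consider the continuous functions $c$, $1_A$, $a_i$ and $\omega\mapsto\norm{S_\omega v-w}$, with $v,w$ in a countable dense subset of $C_0$. Together with their translates they generate a compact metrizable factor $\Omega_0$ of $(\Omega,\sigma)$. Decompose the image of $\nu$ on $\Omega_0$ into $\tau$-ergodic probabilities \cite{ew}. Lift each of them to a $\tau$-invariant probability $\nu_\xi$ on $\Omega$, by taking any lift and then a cluster point of its averages under $\tau$. For a probability $P$ on the set of indices $\xi$ we then have
\[
\int g\,d\nu=\int\Big(\int g\,d\nu_\xi\Big)dP(\xi)
\]
whenever $g$ is a nonnegative or integrable Borel function of the point of $\Omega_0$.

For $P$-a.e.\ $\xi$ the following statements hold.
\begin{itemize}
\item $a\in L^1(\nu_\xi)$ and $\int1_A\,d\nu_\xi=0$.
\item $S_\omega$ is $\nu_\xi$-a.e.\ equal to one mapping $S^\xi$. Indeed, it is determined by countably many invariant functions on $\Omega_0$. In particular $Q_{S^\xi}$ exists and $Q_{S^\xi}u=p$.
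\item For every $m\ge1$, with $K_m=\{\zeta\in\bbT:|\zeta-1|\ge1/m\}$,
\[
\liminf_{L\to\infty}\int\max_{\zeta\in K_m}\Big|\frac1L\sum_{j<L}\zeta^ja\circ\tau^j\Big|\,d\nu_\xi=0 .
\]
This follows from Lemma \ref{dual}, \A{4,N} and Fatou's lemma.
\end{itemize}
By \eqref{every}, Lemma \ref{key} applies to $S^\xi$ and $\nu_\xi$. It gives $\int ca\,d\nu_\xi\le0$, and we integrate with respect to $P$.
\hfill$\Box$\medskip

For the classical steps, reflexivity is not needed. A weighted variation condition like the one below was already used by Wittmann \cite{wittmann} for a single mapping; see also \cite{suzuki-reich}.

\begin{cor}\label{cor}
Let $X$ be any (UG) space. Assume \A{1} and that $|\alpha_{n+N}-\alpha_n|$ is negligible, as is the case under \Hyp{3,N}. Assume either \Hslow{N}, or $N=1$ and \Hlim, and suppose that $Q_S$ exists for the limit mappings $S$ occurring in that hypothesis. If \Hfix{} holds, then \eqref{main} converges strongly to ${\mathbf Q}_F(f)$.
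\end{cor}

\begin{myproof}
For bounded $b$, the hypothesis and Lemma \ref{shift} give
\[
E_n(\alpha\, b_{\cdot+N})=E_n(\alpha_{\cdot+N}b_{\cdot+N})+o(1)=E_n(\alpha b)+o(1).
\]
So each limit measure $\mu$ is invariant under $\tau=\sigma^N$. Then $\nu=\frac1N\sum_{i<N}\sigma^i_*\mu$ is $\sigma$-invariant, and $\mu=a\nu$ with $a\circ\tau=a$ a.e. In the two proofs above, the measures $a\nu$ and (for a.e.\ $\xi$) $a\nu_\xi$ are now $\tau$-invariant. We can thus apply Lemma \ref{st} to them in place of Lemma \ref{key}.
\end{myproof}

With $N=1$ this contains the convergence theorem of \cite{aktt} and \cite[Corollary 4]{chancelier}, with their rate conditions deleted. Theorem \ref{thm2} is the counterpart of \cite[Corollary 5]{chancelier}; here cluster points are taken pointwise, whereas there they are taken along the iterates. For $N\ge2$ see Example 4.

\begin{rem}
Necessity in Theorems \ref{thm1} and \ref{thm2} refers to the whole class of sequences $\{T_n\}$, and the exceptional indices are used to obtain \A{2}. However, \A{1} and \A{3} are necessary even if only convergent sequences of rotations are allowed (Lemma \ref{nec2}). So among steps satisfying \A{2}, they are also the exact conditions for ordinary pointwise convergence $T_n\to T$. We make no claim of necessity for constant $T_n$.
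\end{rem}

\subsection{Example 1}

Let $X$ be a Hilbert space and $U:X\to X$ a nonexpansive mapping. Let $C_n$ be decreasing closed convex sets whose intersection $C_\infty$ meets $\Fix(U)$. Put $T_n=UP_{C_n}$, where $P$ denotes the metric projection. Then $T_n\to UP_{C_\infty}$ pointwise, and the fixed point set of the limit is $F=\Fix(U)\cap C_\infty\subset\Fix(T_n)$. Under \Hyp{3,1} we get $x_n\to{\mathbf Q}_F(f)$, however slowly the sets shrink.

Take for instance $X=\ell^2$, $C_n=\{v:v_0=v_2=\dots=v_{2n}=0\}$, and a linear isometry $U$ which is not the identity on $C_\infty$. Then $\norm{T_{n+N}-T_n}=1$ for all $n$ and $N\ge1$, and no $T_n$ is strongly nonexpansive. Thus \cite{aktt,aoyama-toyoda} and the corollaries of \cite{chancelier} do not apply.

\subsection{Example 2}

We return to some schemes of \cite{chancelier}, in a \BQ{} space. The mappings $T$ and $U_i$ below are nonexpansive, and $F$ is assumed nonempty.

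If $T_n=\beta_nI+(1-\beta_n)T$ with $\beta_n\in[0,1]$ and $\beta_n\to0$, then \Hlim{} holds with $F=\Fix(T)$. The condition on $|\beta_{n+1}-\beta_n|$ imposed in \cite{chancelier} is superfluous.

Let $X$ be strictly convex and $T_n=\sum_{i=1}^m\lambda_{i,n}U_i$, with $\lambda_{i,n}\ge\varepsilon>0$ and $\sum_i\lambda_{i,n}=1$. Every cluster point has fixed point set $F=\bigcap_i\Fix(U_i)$ \cite[Lemma 3]{bruck}. So \Hslow{1} holds as soon as $\lambda_{i,n+1}-\lambda_{i,n}\to0$. For example, $\lambda_{1,n}=\frac12+\frac14\sin\sqrt n$ may be combined with $\alpha_n=1/(n+2)$.

Finally, let all cyclic permutations of $U_{N-1}\cdots U_0$ have the same fixed point set $F$, as in \cite{bauschke}. Then \Hslow{N} holds for every sequence of nonexpansive mappings such that $T_nv-U_{n\bmod N}\,v\to0$ for each $v$.

\subsection{Example 3}

The steps may be very irregular. Let $\varepsilon_n=\cos(2\pi\sqrt2\,n^2)$ and $\alpha_n=(2+\varepsilon_n)/(n+4)$. By Weyl's equidistribution theorem, $(\varepsilon_{n+N}-\varepsilon_n)^2$ has mean $1$, so \Hyp{3,N} fails for every $N$.

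On the other hand $\Pi_{k,n}\le(k+4)/(n+4)$. Hence $E_n(\alpha1_A)\le3|A\cap[0,n]|/(n+4)$, which gives \A{2}. For fixed $j$, replacing the denominator of $\alpha_{k+jN}$ by $k+4$ causes a summable error. Therefore
\[
D_{N,L}(K)\le\frac{4}{L\,\mathrm{dist}(1,K)}+\max_{\theta\in\R}\Big|\frac1L\sum_{j<L}e^{2\pi i(\sqrt2N^2j^2+\theta j)}\Big| .
\]
This tends to zero by Weyl's inequality. Both theorems thus apply, for every $N$.

\subsection{Example 4}

For $N\ge2$, the condition on fixed points has to concern the products $S_n$, as it does in \Hslow{N}. Take $C=\R$, $T_n=-I$, $f=1$, $x_0=0$ and $\alpha_n=(2+(-1)^n)/(n+4)$. Then $\mathbf H'_{1,2}$ and \Hyp{3,2} hold. With $e_k=(-1)^k/(k+4)$ we have
\[
(-1)^nx_{n+1}=2E_n(e)+E_n(|e|).
\]
By Lemma \ref{shift}, $2E_n(e)=E_n(e+e_{\cdot+1})+o(1)\to0$, while $E_n(|e|)\ge E_n(\alpha)/3\to1/3$. So $x_n$ does not tend to the fixed point $0$. Corollaries 4 and 5 of \cite{chancelier} should therefore be read with $N=1$.

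\section{A collection of lemmas}\label{seclem}

We begin with the elementary properties of $E_n$.

\begin{lem}\label{shift}
Assume \A{1}.
\begin{itemize}
\item[(i)] $E_n(\alpha)=1-\Pi_{-1,n}\to1$. If $|e_n|$ is summable or $o(\alpha_n)$, then $E_n(e)\to0$.
\item[(ii)] If $s_n\le(1-\alpha_n)s_{n-1}+e_n$ for $n\ge0$, then $s_n\le\Pi_{-1,n}s_{-1}+E_n(e)$.
\item[(iii)] If $e_n\to0$, then $E_n(e_{\cdot+j})-E_n(e)\to0$ for every $j\ge1$.
\end{itemize}
\end{lem}

\begin{myproof}
We have $\alpha_k\Pi_{k,n}=\Pi_{k,n}-\Pi_{k-1,n}$, and $1\ge\Pi_{k,n}\to0$ for fixed $k$. This gives (i). Part (ii) follows by induction. Part (iii) follows from (i) and the identity
\[
E_n(e_{\cdot+1})-E_n(e)=e_{n+1}-\Pi_{-1,n}e_0-E_n(\alpha e).
\]
\end{myproof}

The hypothesis on the iterates in \cite[Theorem 3]{chancelier} is only needed in the mean.

\begin{lem}\label{red}
Let $X$ be (UG), assume \A{1} and \Hfix, and define $y_n,c_n$ by \eqref{defy}. Then $\{y_n\}$ is bounded and $y_n-T_ny_{n-1}\to0$. If $\int c\,d\mu\le0$ for every limit measure $\mu$, then $x_n\to p$.
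\end{lem}

\begin{myproof}
Put $e_n=\norm{T_np-p}$, so that $e_n\le E_n(e)\to0$. We have
\[
\norm{y_n-p}\le(1-\alpha_n)\norm{y_{n-1}-p}+\alpha_n\norm{u-p}+e_n .
\]
By Lemma \ref{shift}, $\{y_n\}$ is bounded. So is $\{T_ny_{n-1}\}$, and $y_n-T_ny_{n-1}=\alpha_n(u-T_ny_{n-1})\to0$. By \eqref{subdiff} there is a constant $M$ with
\[
\norm{y_n-p}^2\le(1-\alpha_n)\norm{y_{n-1}-p}^2+Me_n+2\alpha_nc_n .
\]
The assumption on $c$ means that $\limsup_nE_n(\alpha c)\le0$, so $y_n\to p$. Let $\rho<1$ be a Lipschitz constant of $f$ and $d_n=\norm{x_n-y_{n-1}}$. Then
\[
d_{n+1}\le(1-(1-\rho)\alpha_n)d_n+\rho\alpha_n\norm{y_{n-1}-p}.
\]
Lemma \ref{shift}, for the steps $(1-\rho)\alpha_n$, gives $d_n\to0$.
\end{myproof}

The next two lemmas translate the hypotheses on the steps into properties of limit measures.

\begin{lem}\label{ac}
Under \A{1} and \A{2}, every limit measure $\mu$ is absolutely continuous with respect to some $\sigma$-invariant probability.
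\end{lem}

\begin{myproof}
The set $\cal I$ of $\sigma$-invariant probabilities is weak$^\star$ compact and stable under countable convex combinations. By the latter property, some $\nu_0\in\cal I$ maximizes the mass of the absolutely continuous part of $\mu$. The singular part $\mu_s$ of $\mu$ relative to $\nu_0$ is then singular to every $\nu\in\cal I$, since otherwise $(\nu+\nu_0)/2$ would give a larger mass. Suppose that $m=\mu_s(\Omega)>0$.

For continuous $g:\Omega\to[0,1]$ put $\Phi(\nu,g)=\int g\,d\nu+\int(1-g)\,d\mu_s$. Singularity, regularity and Urysohn's lemma give $\inf_g\Phi(\nu,g)=0$ for each $\nu\in\cal I$. The function $\Phi$ is affine and continuous in each variable, so the minimax theorem yields $\inf_g\max_{\nu\in\cal I}\Phi(\nu,g)=0$.

For $j\ge1$ choose a sequence $g_j$ in $[0,1]$ with $\max_\nu\Phi(\nu,g_j)\le2^{-j-2}m$. Put $B_j=\{n:g_i(n)\ge1/2\text{ for all }i\le j\}$. These sets decrease, $1_{B_j}\le2g_j$, and $1-1_{B_j}\le2\sum_{i\le j}(1-g_i)$. Hence
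\[
\int1_{B_j}\,d\mu\ge m/2,\qquad \int1_{B_j}\,d\nu\le2^{-j}\quad(\nu\in{\cal I}).
\]
In particular $\limsup_nE_n(\alpha1_{B_j})\ge m/2$, and removing finitely many points from $B_j$ does not change this. So there are integers $n_0<n_1<\cdots$ such that $B_j'=B_j\cap(n_{j-1},n_j]$ satisfies $E_{n_j}(\alpha1_{B_j'})\ge m/4$.

Let $B=\bigcup_jB_j'$. Each $B\setminus B_j$ is finite, so $\int1_B\,d\nu=0$ for all $\nu\in\cal I$, and $B$ is thin. But $E_{n_j}(\alpha1_B)\ge m/4$ for all $j$, contrary to \A{2}.
\end{myproof}

\begin{lem}\label{dual}
Assume \A{1}. Let $\mu=a\nu$ be a limit measure, with $\nu$ a $\sigma$-invariant probability. Then
\[
\int\max_{\zeta\in K}\Big|\frac1L\sum_{j<L}\zeta^ja\circ\sigma^{jN}\Big|\,d\nu\le D_{N,L}(K).
\]
\end{lem}

\begin{myproof}
Let $\varphi$ be a bounded complex sequence, extended by zero to negative indices. By invariance of $\nu$ and Lemma \ref{shift}(iii),
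\[
\int\varphi\cdot(a\circ\sigma^m)\,d\nu=\int\varphi\circ\sigma^{-m}\,d\mu=\lim_{\cal U}E_n(\alpha\,\varphi_{\cdot-m})=\lim_{\cal U}E_n(\alpha_{\cdot+m}\,\varphi).
\]
Write $h_\zeta=\frac1L\sum_{j<L}\zeta^ja\circ\sigma^{jN}$. For $\zeta_1,\dots,\zeta_l\in K$ and continuous $\varphi_i$ with $\sum_i|\varphi_i|\le1$, we obtain
\[
\Big|\int\sum_i\varphi_ih_{\zeta_i}\,d\nu\Big|\le D_{N,L}(K).
\]
By bounded a.e.\ approximation, this extends to measurable $\varphi_i$ with $\sum_i|\varphi_i|\le1$. Hence $\int\max_i|h_{\zeta_i}|\,d\nu\le D_{N,L}(K)$. Now let the finite set $\{\zeta_i\}$ increase to a dense subset of $K$.
\end{myproof}

From now on $\tau=\sigma^N$ for some $N\ge1$. The following is a form of a classical characterization of weak mixing.

\begin{lem}\label{wm}
Let $\nu$ be a $\tau$-invariant probability, and let $0\le a\in L^1(\nu)$ satisfy
\begin{equation}\label{nores}
\liminf_{L\to\infty}\Big\Vert\frac1L\sum_{j<L}\zeta^ja\circ\tau^j\Big\Vert_{L^1(\nu)}=0\qquad\text{for all }\zeta\in\bbT\setminus\{1\}.
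\end{equation}
Let $\bar a$ be the conditional expectation of $a$ on the $\tau$-invariant sets. If the real functions $\varphi_k$ are uniformly bounded and form a relatively compact subset of $L^1(\nu)$, then
\[
\frac1L\sum_{k<L}\Big|\int(\varphi_k\circ\tau^k)\,a\,d\nu-\int\varphi_k\,\bar a\,d\nu\Big|\longrightarrow0 .
\]
\end{lem}

\begin{myproof}
Put $b=a-\bar a$. The difference in the statement equals $\int(\varphi_k\circ\tau^k)b\,d\nu$. By the mean ergodic theorem the averages in \eqref{nores} converge in $L^1$. Therefore $\frac1L\sum_{j<L}\zeta^jb\circ\tau^j\to0$ in $L^1$ for every $\zeta\in\bbT$, including $\zeta=1$.

Suppose first that $\varphi_k=\varphi$ for all $k$, and put $s_k=\int(\varphi\circ\tau^k)b\,d\nu$. For $\zeta\in\bbT$, invariance gives
\begin{equation}\label{bohr}
\Big|\frac1L\sum_{k<L}\zeta^{-k}s_k\Big|=\Big|\int(\varphi\circ\tau^{L-1})\,\frac1L\sum_{j<L}\zeta^jb\circ\tau^j\,d\nu\Big|\longrightarrow0 .
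\end{equation}
Replacing $b$ by a bounded $b'$ changes each $s_k$ by at most $\norm{\varphi}_\infty\norm{b-b'}_1$. By the spectral theorem, the new sequence consists of the Fourier coefficients of a finite complex measure on $\bbT$. By Wiener's lemma, the coefficients of its continuous part tend to zero in quadratic mean. Thus for $\varepsilon>0$ there is a finite linear combination $q_k$ of sequences $\zeta^k$ with $\limsup_L\frac1L\sum_{k<L}|s_k-q_k|\le\varepsilon$. By \eqref{bohr}, $\frac1L\sum_{k<L}s_kq_k\to0$, so
\[
\limsup_L\frac1L\sum_{k<L}s_k^2\le\varepsilon\sup_k|s_k| .
\]
This proves the lemma for a single $\varphi$.

For bounded $\psi$ and all $k$ we have
\[
\Big|\int(\psi\circ\tau^k)b\,d\nu\Big|\le\norm{\psi}_\infty\norm{b-b'}_1+\norm{b'}_\infty\norm{\psi}_1 .
\]
Choose first $b'$ close to $b$, and then a sufficiently fine finite $L^1$-net $\psi_1,\dots,\psi_l$ among the $\varphi_k$. For all $k$ we get
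\[
\Big|\int(\varphi_k\circ\tau^k)b\,d\nu\Big|\le\varepsilon+\sum_{i=1}^l\Big|\int(\psi_i\circ\tau^k)b\,d\nu\Big| ,
\]
and the general case follows.
\end{myproof}

In the next three lemmas, $X$ is (UG), $T:C\to C$ is nonexpansive and $Q=Q_T$ exists. The point $u\in C$ and the bounded sequence $\{y_n\}$ are arbitrary. Let $[h,w]$ be the function on $\Omega$ given by the sequence $\psca{h,J(y_n-w)}$. By (UG), the map $(h,w)\mapsto[h,w]$ is continuous for the uniform norm. By \eqref{subdiff},
\begin{equation}\label{R}
R_w^2\le R_{w'}^2+2[w'-w,w].
\end{equation}
We consider measures $\nu$ such that
\begin{equation}\label{orbit}
R_{Tv}\circ\tau\le R_v\quad\nu\text{-a.e., for each }v\in C.
\end{equation}

\begin{lem}\label{st}
If $\nu$ is a finite $\tau$-invariant measure satisfying \eqref{orbit}, then $\int[w-Qw,Qw]\,d\nu\le0$ for all $w\in C$.
\end{lem}

\begin{myproof}
Let $z_t=tw+(1-t)Tz_t$, so that $z_t-Tz_t=t(w-Tz_t)$. By \eqref{R}, invariance and \eqref{orbit},
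\[
2t\int[w-Tz_t,z_t]\,d\nu\le\int(R_{Tz_t}^2-R_{z_t}^2)\,d\nu=\int(R_{Tz_t}^2\circ\tau-R_{z_t}^2)\,d\nu\le0 .
\]
Divide by $t$ and let $t\to0$. Both $z_t$ and $Tz_t$ tend to $Qw$.
\end{myproof}

For a measure which is not invariant, we shall work at well chosen fixed points near $Qu$. Suppose that $X$ is reflexive, and fix a free ultrafilter $\cal V$. The orbits of $T$ are bounded, so we may define
\[
Gv=\text{weak-}\lim_{L\to\cal V}\frac1L\sum_{k<L}T^kv\in C .
\]
The mapping $G$ fixes each point of $\Fix(T)$. It is nonexpansive, because the norm is weakly lower semicontinuous.

\begin{lem}\label{base}
Let $X$ be reflexive. For $t\in(0,1)$ there are $z^t\in\Fix(T)$ and $v^t\in C$ with
\[
v^t=z^t+t(u-z^t),\qquad z^t=QGv^t .
\]
Both converge strongly to $Qu$ as $t\to0$.
\end{lem}

\begin{myproof}
Let $z^t$ be the fixed point of the contraction $z\mapsto QG((1-t)z+tu)$, and put $p=Qu$. Since $QGp=p$,
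\[
\norm{z^t-p}\le\norm{v^t-p}\le(1-t)\norm{z^t-p}+t\norm{u-p}.
\]
So $\norm{z^t-p}\le\norm{u-p}$ and $v^t-z^t\to0$. By \eqref{subdiff},
\[
\norm{z^t-p}^2\le\norm{v^t-p}^2\le(1-t)^2\norm{z^t-p}^2+2t\psca{u-p,J(v^t-p)}.
\]
By \eqref{vi}, $\psca{u-p,J(z^t-p)}\le0$. Consequently
\[
(2-t)\norm{z^t-p}^2\le2\psca{u-p,J(v^t-p)-J(z^t-p)},
\]
and the right-hand side tends to zero by (UG).
\end{myproof}

\begin{lem}\label{key}
Let $X$ be reflexive. Let $\nu$ be a $\tau$-invariant probability satisfying \eqref{orbit}, and let $0\le a\in L^1(\nu)$ satisfy \eqref{nores}. Then
\[
\int[u-Qu,Qu]\,a\,d\nu\le0 .
\]
\end{lem}

\begin{myproof}
Fix $t$, write $z=z^t$ and $v=v^t$, and put $\varphi_k=[T^kv-z,z]$. Since $Tz=z$, \eqref{orbit} gives $R_z\circ\tau\le R_z$ a.e. The two sides have the same integral, so they are equal a.e. Iterating \eqref{orbit} gives $R_{T^kv}\circ\tau^k\le R_v$ a.e. Using \eqref{R} twice, we obtain
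\begin{equation}\label{chain}
2[v-z,v]\le R_z^2-R_v^2\le(R_z^2-R_{T^kv}^2)\circ\tau^k\le2\varphi_k\circ\tau^k\qquad\nu\text{-a.e.}
\end{equation}

The $\varphi_k$ are uniformly bounded. They are also relatively compact in $L^1(\nu)$. Indeed, every subsequence of $\{T^kv\}$ has a weakly convergent subsequence, and $h\mapsto[h,z](\omega)$ is a bounded linear functional for each $\omega$. The corresponding $\varphi_k$ therefore converge at every point of $\Omega$, and hence in $L^1(\nu)$.

Integrate \eqref{chain} against $a\nu$, average over $k<L$, and take the limit along $\cal V$. Since $h\mapsto\int[h,z]\bar a\,d\nu$ is a bounded linear functional, Lemma \ref{wm} gives
\[
\int[v-z,v]\,a\,d\nu\le\lim_{L\to\cal V}\frac1L\sum_{k<L}\int\varphi_k\,\bar a\,d\nu=\int[Gv-z,z]\,\bar a\,d\nu .
\]
The measure $\bar a\nu$ is $\tau$-invariant and satisfies \eqref{orbit}, and $z=Q(Gv)$. So the last integral is nonpositive, by Lemma \ref{st} with $w=Gv$. Dividing by $t$, we get $\int[u-z^t,v^t]\,a\,d\nu\le0$. Let $t\to0$ and use Lemma \ref{base}.
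\end{myproof}

It remains to prove necessity. Identify the plane with $\mathbb C$ and take $f=1$. For a sequence $\lambda$ in $\bbT$, with $\lambda_{-1}=1$, let $T_n$ be multiplication by $\lambda_{n-1}/\lambda_n$. Then \eqref{main} becomes
\begin{equation}\label{rot}
\lambda_nx_{n+1}=\Pi_{-1,n}x_0+E_n(\alpha\lambda).
\end{equation}

\begin{lem}\label{nec}
In Theorems \ref{thm1} and \ref{thm2}, (c) implies (a).
\end{lem}

\begin{myproof}
Fix a nonempty compact $K\subset\bbT\setminus\{1\}$. For Theorem \ref{thm1}, take $N=1$ and let $K$ be a singleton. Put $\kappa_n=\lambda_{n+N}/\lambda_n$, and call $\lambda$ {\em admissible} if $\kappa_{n-1}=\kappa_n\in K$ for all $n$ outside a thin set. We have $S_n=\kappa_n^{-1}I$ and $T_{n+N}=(\kappa_{n-1}/\kappa_n)T_n$. So an admissible $\lambda$ gives \Hslow{N}, respectively \Hlim, with $F=\{0\}$, and \Hfix{} is trivial. By (c), the right-hand side of \eqref{rot} tends to zero for all admissible $\lambda$ and all $x_0$.

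The sequence $\lambda_n=\eta^n$ with $\eta^N\in K$ is admissible. Comparing two starting points gives $\Pi_{-1,n}\to0$, that is, $\sum\alpha_n=\infty$. Also $\alpha_n\le|x_{n+1}|+|x_n|\to0$. This proves \A{1}.

Changing $\lambda$ on a thin set $A$ preserves admissibility. Set it equal to $1$ on $A$, then to $-1$ on $A$, and subtract. We get $E_n(\alpha1_A)\to0$, which is \A{2}.

Suppose now that $D_{N,L}(K)>\delta>0$ for $L=L_1<L_2<\cdots$. Fix $i$ and write $L=L_i$. For each $k$ choose $\gamma_k\in\bbT$ and $\zeta_k\in K$ with
\[
g_k:=\max_{\zeta\in K}\Big|\sum_{j<L}\alpha_{k+jN}\zeta^j\Big|=\gamma_k\sum_{j<L}\alpha_{k+jN}\zeta_k^j .
\]
Since $\limsup_nE_n(g)>\delta L$, some residue class $B\subset\N$ modulo $LN$ satisfies $\limsup_nE_n(g1_B)>\delta/N$. On each block $[k,k+LN)$ with $k\in B$, define
\[
\lambda^\pm_{k+jN}=\gamma_k\zeta_k^j,\qquad\lambda^\pm_{k+jN+r}=\pm\gamma_k\zeta_k^j\qquad(0\le j<L,\ 0<r<N).
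\]
Put $\lambda^\pm_n=1$ before the first block. Lemma \ref{shift}(iii), applied for each $j<L$, gives
\[
\tfrac12\big(E_n(\alpha\lambda^+)+E_n(\alpha\lambda^-)\big)=E_n(g1_B)+o(1).
\]
So one of the two sequences, call it $\lambda^{(i)}$, satisfies $\limsup_n|E_n(\alpha\lambda^{(i)})|>\delta/N$.

Changing finitely many terms does not affect this upper limit. We can therefore choose inductively $n_0\ge NL_1$ and $n_i\ge\max(n_{i-1}+i,NL_{i+1})$ so that the sequence $\lambda$, equal to $1$ on $[0,n_0]$ and to $\lambda^{(i)}$ on $(n_{i-1},n_i]$, satisfies
\[
|E_{n_i}(\alpha\lambda)|>\delta/N\qquad(i\ge1).
\]
Call {\em break points} the $n_i$ and those starting points of blocks of $\lambda^{(i)}$ which lie in $(n_{i-1},n_i]$. For any given length, all sufficiently distant intervals of that length contain at most three break points. So the break points form a thin set. For $n>n_0$, the relation $\kappa_{n-1}=\kappa_n\in K$ can fail only within distance $N+1$ of a break point. Thus $\lambda$ is admissible, a contradiction.
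\end{myproof}

\begin{lem}\label{nec2}
Suppose that \eqref{main}, with $f=1$, tends to $0$ for every $x_0\in\mathbb C$ and every sequence of rotations about $0$ converging to a rotation other than the identity. Then \A{1} and \A{3} hold.
\end{lem}

\begin{myproof}
\A{1} follows as above. Suppose that $D_{1,L}(\{\zeta\})>2\delta>0$ for arbitrarily large $L$. We repeat the last construction with $N=1$ and $K=\{\zeta\}$, spreading each change of phase over $l=\lfloor\sqrt L\rfloor$ steps.

Put $g_k'=g_k-2\sum_{j<l}\alpha_{k+j}$. For large such $L$ we have $\limsup_nE_n(g')\ge2\delta L-2l>\delta L$. So a residue class $B$ modulo $L$ satisfies $\limsup_nE_n(g'1_B)>\delta$. For $k\in B$ choose $|\theta_k|\le\pi$ with $\gamma_ke^{i\theta_k}=\gamma_{k-L}\zeta^L$, taking $\theta_k=0$ for the first block. Define
\[
\lambda_{k+j}=\gamma_k\zeta^j\exp\big(i\theta_k\max(1-j/l,0)\big)\qquad(0\le j<L).
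\]
From the first block on, $|\lambda_{n+1}/\lambda_n-\zeta|\le\pi/l$. Moreover $\mathrm{Re}\sum_{j<L}\alpha_{k+j}\lambda_{k+j}\ge g'_k$, so $\limsup_n|E_n(\alpha\lambda)|>\delta$ by Lemma \ref{shift}(iii).

Join these sequences as before, with $L\to\infty$, after multiplying each by a constant of modulus one so that $\lambda_{n+1}=\zeta\lambda_n$ at the junctions. The resulting sequence has $\lambda_{n+1}/\lambda_n\to\zeta$, while $E_n(\alpha\lambda)$ does not tend to zero. By \eqref{rot} this contradicts the hypothesis.
\end{myproof}

\end{document}
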